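\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\est}{\mathrm{Est}}

\title{Optimal Regret Trade-offs for Equilibrium Pricing\\ under Time-Varying Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A market operator who does not know its suppliers' costs has to learn market-clearing prices from the quantities they produce. For fixed, strongly convex costs and a demand that varies over $T$ periods, Jalota, Sun, and Azizan bounded the unmet demand, cost regret, and payment regret by $O(\sqrt T)$. We show that the optimal rate is $\Theta(\sqrt{\log T})$, and we determine what it costs to make the unmet demand smaller still. For every $1\le\lambda\le\sqrt{\log T}$, a deterministic algorithm has unmet demand $O(\lambda)$ and cost and payment regret $O((\log T)/\lambda)$. These bounds hold for arbitrary demands and require no Lipschitz smoothness of the costs. The trade-off is optimal up to constant factors, even for randomized policies, smooth costs, and i.i.d.\ uniform demands. For costs that vary with an observed context, we also lower the known bound $O(T^{2/3}\est(T)^{1/3})$ to $O(\sqrt{T\,\est(T)})$, where $\est(T)$ is the regret of an online regression oracle.
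\end{abstract}

\section{Introduction}

Consider an operator who buys a commodity, such as electricity, by posting a unit price to suppliers with private costs. A price that is too low leaves customers unserved. A price that is too high wastes production and overpays the suppliers. When demand changes from one period to the next, the operator must learn the whole supply curve, and it pays for each experiment in one of these two ways.

Jalota, Sun, and Azizan~\cite{JSA} formulated this task as an online learning problem with three metrics: unmet demand, cost regret, and payment regret. With fixed costs and fixed demand, binary search keeps all three bounded. With varying demand, their Theorem~2 gives $O(\sqrt T)$, using a separate search for each of about $\sqrt T$ demand levels. They point out that this theorem needs strong convexity but not Lipschitz smoothness. Two questions remain. What is the optimal rate? And, since shortages are often far more harmful than overpayment, how much must the operator pay to hold the unmet demand below a given level? We answer both under the same hypotheses.

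\subsection{Contributions}

We first give an algorithm that, for any $\lambda\in[1,\sqrt{\log T}]$, guarantees
\[
\text{unmet demand}=O(\lambda),\qquad \text{cost and payment regret}=O\!\left(\frac{\log T}{\lambda}\right)
\]
(Section~\ref{sec:upper}). At one end of this range, all three metrics are $O(\sqrt{\log T})$, and this is attained without knowing $T$ or any parameter of the market. At the other end, the unmet demand is bounded and the other two metrics are logarithmic. The main difficulty is the payment regret. Without smoothness, production can almost equal demand at a price far above equilibrium, so the operator may overpay without seeing any sign of it.

Next, we prove a matching lower bound (Section~\ref{sec:lower}). For $\lambda$ between $1$ and a constant multiple of $\sqrt{\log T}$, any policy that guarantees expected unmet demand at most $\lambda$ has cost and payment regret $\Omega((\log T)/\lambda)$ in some market. Hence the minimax regret is $\Theta(\sqrt{\log T})$.

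Finally, a short separate argument improves the guarantee of~\cite[Theorem~3]{JSA} for time-varying costs with contexts (Section~\ref{sec:context}).

\section{Literature Review}

Learning to post prices goes back at least to Kleinberg and Leighton~\cite{KL}, whose seller maximizes revenue. Our model and metrics are those of~\cite{JSA}, and we know of no later improvement of its bounds. With the additional assumption of smooth costs, the equilibrium price is a Lipschitz function of demand. The contextual search algorithm of Mao, Paes Leme, and Schneider~\cite{MPS} then applies and yields $O(\log T)$.

The closest techniques come from online prediction of functions of one variable. Kimber and Long~\cite{KimberLong} analyzed prediction by linear interpolation. Long~\cite{Long} proved that the optimal total absolute error over $T$ trials is $\Theta(\sqrt{\log T})$ for Lipschitz functions; see~\cite{DMM,GSW} for recent work on such problems. Our Lemma~\ref{lem:pot} is a variant of their potential estimates, and our lower bound uses dyadic perturbations in the manner of theirs. For \emph{smooth} costs, one can obtain an $O(\sqrt{\log T})$ bound from their analysis by inverting the interpolant, and that special case should be credited to their method. Its constant depends on the smoothness parameter, and under strong convexity alone the same rule has linear worst-case payment regret (Example~\ref{ex}). Their lower bounds do not transfer either. In pricing, the learner chooses where the function is evaluated, and two of the three metrics allow errors of opposite signs to cancel.

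Several other ingredients have precedents. Product-form trade-offs between two kinds of error appear in apple tasting~\cite{HLL}. Enlarging the step when a search stalls is the idea behind the Illinois root-finding method~\cite{DJ} and doubling search~\cite{BY}. Our grouping of intervals by slope is a stopping-time decomposition of Calder\'on--Zygmund type~\cite{Stein}. Section~\ref{sec:context} uses regression oracles as in~\cite{FR,JSA}, together with the two-point hedging device from calibrated forecasting~\cite{FH}.

\section{Model}

We recall the model of~\cite{JSA} and reduce two of its metrics to a single quantity. Logarithms are natural unless a base is shown.

\subsection{Suppliers and Equilibrium Prices}

There are $n$ suppliers. The cost $c_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ of supplier $i$ is increasing, continuously differentiable, and $\mu$-strongly convex, with $c_i(0)=0$. At a price $p\in[0,1]$, the supplier produces the amount $x_i(p)$ that maximizes $px-c_i(x)$ over $x\ge0$. Each $x_i$ is non-decreasing and $1/\mu$-Lipschitz~\cite[Lemma~1]{JSA}. Thus the \emph{supply curve} $S=\sum_ix_i$ is non-decreasing and $L$-Lipschitz with $L=n/\mu$, and $S(0)=0$.

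In period $t$, the operator sees a demand $d_t$, posts $p_t\in[0,1]$, and observes $S(p_t)$. Prices are normalized so that $0<d_t\le S(1)$. The equilibrium price $p_t^*$ is the solution of $S(p_t^*)=d_t$. Demands may be chosen adaptively by an adversary.

\subsection{Performance Metrics}

The unmet demand, cost regret, and payment regret are
\begin{gather*}
U_T=\sum_{t=1}^T\big(d_t-S(p_t)\big)_+,\qquad
C_T=\sum_{t=1}^T\sum_{i=1}^n\big[c_i(x_i(p_t))-c_i(x_i(p_t^*))\big],\\
P_T=\sum_{t=1}^T\big[p_tS(p_t)-p_t^*d_t\big].
\end{gather*}
Write $Y_t=(p_t-p_t^*)_+$ for the \emph{price overshoot} and $o_t=(S(p_t)-d_t)_+\le LY_t$ for the \emph{overproduction}. Optimality of the suppliers' responses at $p_t^*$ and at $p_t$ gives
\begin{equation}\label{eq:cost}
p_t^*\big(S(p_t)-d_t\big)\le\sum_{i=1}^n\big[c_i(x_i(p_t))-c_i(x_i(p_t^*))\big]\le p_t\big(S(p_t)-d_t\big).
\end{equation}
The payment regret in period $t$ equals $p_t(S(p_t)-d_t)+d_t(p_t-p_t^*)$, and $d_t\le L$. Therefore
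\begin{equation}\label{eq:reduce}
\max\{C_T,P_T\}\le\sum_{t=1}^T(o_t+LY_t)\le 2L\sum_{t=1}^TY_t .
\end{equation}
It thus suffices to bound $U_T$ and $\sum_tY_t$. The resulting upper bounds do not rely on cancellation between periods.

\section{Fixed Cost Functions and Arbitrary Demands}\label{sec:upper}

We present the algorithm and its guarantee in Section~\ref{sec:alg} and analyze it in Section~\ref{sec:proof}.

\subsection{Algorithm with Optimal Regret for Strongly Convex Costs}\label{sec:alg}

A natural rule is to interpolate the observed points of $S$ linearly and post the price at which the interpolant meets the demand. This rule can stall.

\begin{example}[Interpolation Can Overpay in Every Period]\label{ex}
Let $\varepsilon=1/(8T)$. Let $S(p)=p$ for $p\le1/4$ and $S(p)=1/4+\varepsilon(p-1/4)$ for $p>1/4$. This is the supply curve of the $1$-strongly convex cost $c(x)=\int_0^xS^{-1}$. Take $d_t=1/4$ throughout and $p_1=1$. Interpolation gives $p_{t+1}=p_t/(4S(p_t))\ge p_t/(1+4\varepsilon)$, so all $T$ prices exceed $1/2$. The total overproduction is at most $1/8$, yet $P_T\ge T/16$.
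\end{example}

Our algorithm modifies this rule. The posted prices divide $[0,1]$ into closed intervals, which we call \emph{cells}. A cell $[a,b]$ has width $w=b-a$, height $h=S(b)-S(a)$, and slope $s=h/w$. Given parameters $\beta\in(0,1]$ and $M>0$, we estimate the supply at the price $a+zw$ by
\begin{equation}\label{eq:G}
G(z)=S(a)+hz-\beta hz(1-z)+\frac{w}{M}H(z),\qquad z\in[0,1],
\end{equation}
where $H(z)=-z\log z-(1-z)\log(1-z)$. The term with $\beta$ raises the price and protects against shortages. The term with $M$ lowers the price, mainly on flat cells and near the ends of a cell.

Each cell also carries a \emph{credit} $\kappa\in[0,h/2]$, which forces the price to lie at least $\kappa/s$ below $b$. Credit is earned when lowering the price barely lowers production, and it is spent when production falls appreciably. Along a flat stretch of $S$, the steps therefore grow geometrically.

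\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\Input{$\beta\in(0,1]$ and $M>0$}
Post $p_1=1$, observe $S(1)$, and create the cell $[0,1]$ with credit $0$\;
\For{$t=2,3,\dots$}{
Find the current cell $I_t=[a,b]$ with $S(a)<d_t\le S(b)$, and let $w,h,s,\kappa$ be its data\;
Let $z'$ be the smallest solution of $G(z')=d_t$, and set $z\gets\min\{z',\,1-\kappa/h\}$\;
Post $p_t=a+zw$ and observe $S(p_t)$\;
Set $u\gets b-p_t$ and $g\gets S(b)-S(p_t)$\;
Replace $I_t$ by its children $[a,p_t]$ and $[p_t,b]$, with respective credits
\[\kappa_{\rm left}=\min\{(\kappa+su-3g)_+,\,(h-g)/2\},\qquad \kappa_{\rm right}=\min\{\kappa,\,g/2\}.\]
}
\caption{Biased Interpolation with Credits}\label{alg}
\end{algorithm}

The algorithm is well defined. We have $G(0)<d_t$. Since $H(z)/(1-z)\to\infty$ as $z\uparrow1$, we also have $G(z)>S(b)\ge d_t$ for $z$ slightly below $1$. Hence $z'\in(0,1)$. Every credit is at most half the height of its cell, so $z\in(0,1)$ as well.

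\begin{theorem}\label{thm:upper}
There is a universal constant $K$ such that, for fixed strongly convex costs, every demand sequence, and every $T$, Algorithm~\ref{alg} satisfies
\[
U_T\le\frac{54L}{\beta}+\frac{\log T}{M},\qquad \sum_{t=1}^TY_t\le1+K(LM+\beta\log T).
\]
In particular, for $1\le\lambda\le\sqrt{\log T}$, the choice $\beta=1/\lambda$ and $M=(\log T)/\lambda$ gives
\[
U_T=O(\lambda),\qquad \max\{C_T,P_T\}\le O\big((\log T)/\lambda\big),
\]
with constants that depend only on $L$.
\end{theorem}

Restarting removes the dependence on the horizon.

\begin{corollary}\label{cor:anytime}
A deterministic policy that knows none of $T$, $n$, and $\mu$ achieves $\max\{U_T,C_T,P_T\}=O(\sqrt{\log T})$ for all $T\ge2$.
\end{corollary}

\begin{proof}
For $j=0,1,\dots$, run a fresh copy of Algorithm~\ref{alg} for $\lceil\exp(4^j)\rceil$ periods with $\beta=2^{-j}$ and $M=2^j$. Run $j$, or any initial part of it, adds at most $O(2^j)$ to each metric. A run $j\ge1$ starts by period $T$ only if $T>\exp(4^{j-1})$, that is, $2^j<2\sqrt{\log T}$. Summing over $j$ gives the result.
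\end{proof}

\subsection{Proof Details of Theorem~\ref{thm:upper}}\label{sec:proof}

In a period $t\ge2$ we use the notation of Algorithm~\ref{alg}, adding the subscript $t$ when needed. Sums in this subsection run over $2\le t\le T$. Define
\begin{gather*}
\rho=w\min\{z,1-z\},\qquad \eta=wH(z),\qquad e=S(p_t)-S(a)-hz,\\
D=\Big(\sqrt{h-g}-\sqrt{s(w-u)}\Big)^2+\big(\sqrt g-\sqrt{su}\big)^2 .
\end{gather*}
Here $\rho$ is the width of the narrower child and $e$ is the interpolation error. The quantity $D$ compares the children's heights with those predicted by the chord. The following three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Potential Bounds]\label{lem:pot}
We have $\sum_t\eta_t\le\log T$ and $\sum_tD_t\le2L$. In every period, $\eta\ge\frac43\rho$, and for all $\alpha>0$,
\begin{equation}\label{eq:dev}
|e|\le(1+1/\alpha)D+\alpha s\rho .
\end{equation}
\end{lemma}

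\begin{lemma}[Minimum Step]\label{lem:step}
In every period, $su\ge\max\{\kappa,\ (S(b)-d_t)/2,\ h\exp(-2Ms)\}$.
\end{lemma}

Call a period \emph{forced} if $z<z'$, so that the credit determines the price.

\begin{lemma}[Cost of Forced Periods]\label{lem:forced}
The total unmet demand in forced periods is at most $48L$.
\end{lemma}

Call a period $t\ge2$ a \emph{hidden overshoot} if $Ms_t>1/4$ and $o_t<s_tY_t/192$. In such a period, the price error is much larger than the observed overproduction suggests, as in Example~\ref{ex}. The next lemma is the main step of the analysis and is proved in Appendix~\ref{app:hidden}.

\begin{lemma}[Hidden Overshoots]\label{lem:hidden}
The sum of $Y_t$ over all hidden overshoots is at most $K'LM$, where $K'$ is a universal constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $z\le z'$ and $z'$ is the smallest root, $G(z)\le d_t$, with equality in unforced periods. From~\eqref{eq:G},
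\begin{equation}\label{eq:id}
S(p_t)-G(z)=e+\beta hz(1-z)-\eta/M,\qquad\text{where}\quad s\rho/2\le hz(1-z)\le s\rho .
\end{equation}

\emph{Unmet demand.} There is none in period $1$. In an unforced period, \eqref{eq:id} and~\eqref{eq:dev} with $\alpha=\beta/2$ give
\[
d_t-S(p_t)\le|e|-\beta s\rho/2+\eta/M\le(1+2/\beta)D+\eta/M .
\]
By Lemmas~\ref{lem:pot} and~\ref{lem:forced}, $U_T\le(50+4/\beta)L+(\log T)/M$, which implies the first bound.

\emph{Price overshoot.} Period $1$ contributes at most $1$. Let $t\ge2$ and $Y_t>0$. Then $a<p_t^*<p_t$, and~\eqref{eq:id} yields
\begin{equation}\label{eq:over}
0\le o_t=S(p_t)-d_t\le e+\beta s\rho-\frac{4\rho}{3M}.
\end{equation}
There are three cases.
\begin{itemize}
\item Suppose $Ms\le1/4$. Lemma~\ref{lem:step} gives $1-z\ge\exp(-1/2)>1/2$, so $Y_t\le p_t-a=\rho$. By~\eqref{eq:over}, $e\ge\rho/M$. By~\eqref{eq:dev} with $\alpha=1/(2Ms)$, $e\le\frac32D+\rho/(2M)$. Hence $Y_t\le\rho\le3MD$.
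\item Suppose $Ms>1/4$ and $o_t\ge sY_t/192$. Combining~\eqref{eq:over} and~\eqref{eq:dev} with $\alpha=1/(Ms)$ gives $o_t\le(1+Ms)D+\beta s\rho\le s(5MD+\beta\rho)$. Hence $Y_t\le192(5MD+\beta\rho)$.
\item Otherwise $t$ is a hidden overshoot.
\end{itemize}
Summing the first two cases by Lemma~\ref{lem:pot} and the third by Lemma~\ref{lem:hidden} proves the second bound. The bounds on $C_T$ and $P_T$ follow from~\eqref{eq:reduce}.
\end{proof}

\section{Impossibility of a Better Trade-off}\label{sec:lower}

The trade-off in Theorem~\ref{thm:upper} cannot be improved even in benign markets. In the next theorem, the cost function is fixed in advance and the demands are drawn independently of it.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every $T$ and every $\lambda$ with $1\le\lambda\le c\sqrt{\log T}$, there is a finite family of single-supplier markets, with $\frac23$-strongly convex and $2$-smooth costs and with demands i.i.d.\ uniform on $[\frac12,1]$, such that any randomized policy with $\EE U_T\le\lambda$ in every market of the family has
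\[
\min\{\EE C_T,\EE P_T\}\ge\frac{c\log T}{\lambda}
\]
in some market of the family.
\end{theorem}

\begin{proof}[Proof (sketch)]
On each dyadic price interval, we perturb the slope of $S$ by $\pm\Delta$ with probability $\nu\asymp1/(\Delta^2\log T)$. This is rare enough to keep most slopes near $1$ through $O(\log T)$ scales. In period $t$, with constant probability, the equilibrium price lies in an unexplored interval of width about $1/t$. The operator can add a safety margin and overproduce about $\Delta/t$, or omit the margin and expect a shortage of about $\nu\Delta/t$. If $\Delta$ is a small multiple of $1/\lambda$, the limit on unmet demand makes the margin necessary at a constant fraction of the scales. Appendix~\ref{app:lower} contains the complete proof.
\end{proof}

Take $\lambda=c\sqrt{\log T}$. For large $T$, Theorem~\ref{thm:lower} shows that every policy has $\max\{\EE U_T,\EE C_T,\EE P_T\}=\Omega(\sqrt{\log T})$ in some market. Changing the unit of quantity gives the same conclusion for any fixed $\mu$. Together with Corollary~\ref{cor:anytime}, this shows that the minimax regret is $\Theta(\sqrt{\log T})$. Taking $\lambda$ constant shows that the optimal cost and payment regret under bounded unmet demand is $\Theta(\log T)$, provided the bound is at least the constant supplied by Theorem~\ref{thm:upper}.

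\section{Time-Varying Cost Functions with Contexts}\label{sec:context}

In the contextual model of~\cite{JSA}, the supply curve in period $t$ is $S_t(p)=S(p;\theta_t)$, where the context $\theta_t$ is seen before pricing and $0<d_t\le S_t(1)$. Costs in this model are $\mu$-strongly convex and $\ell$-smooth. A known class $\mathcal F$ contains a function within $\varepsilon$ of $S$ in the supremum norm. Before each period, a regression oracle supplies a predictor $\hat f_t$, with the guarantee
\[
\sum_{t=1}^T\big(\hat f_t(p_t;\theta_t)-S_t(p_t)\big)^2\le\inf_{f\in\mathcal F}\sum_{t=1}^T\big(f(p_t;\theta_t)-S_t(p_t)\big)^2+\est(T).
\]
We take $\est(T)\ge1$. For $\varepsilon=0$, \cite[Theorem~3]{JSA} obtains regret $O(T^{2/3}\est(T)^{1/3})$ by exploring a grid of prices. Exploration can be avoided: if the predicted supply equals the demand, then any imbalance is a prediction error.

Let $\hat S_t$ be $\hat f_t(\cdot;\theta_t)$ clipped to $[0,L]$. If $\hat S_t(0)\ge d_t$, post $0$. Otherwise, if $\hat S_t(1)\le d_t$, post $1$. In the remaining case, bisection finds adjacent multiples $p^-<p^+$ of $1/t^2$ with $\hat S_t(p^-)<d_t\le\hat S_t(p^+)$. Draw $p_t\in\{p^-,p^+\}$ so that $\hat S_t(p_t)$ has mean $d_t$.

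\begin{proposition}
Under this policy, $\max\{U_T,C_T,P_T\}$ is $O(\sqrt{T\,\est(T)}+\varepsilon T)$ in expectation. With probability at least $1-\delta$, the same bound holds with an additional term $O(\sqrt{T\log(1/\delta)})$. The constants depend only on $L$ and $\ell$.
\end{proposition}

\begin{proof}
Let $X_t=|S_t(p_t)-d_t|-|S_t(p_t)-\hat S_t(p_t)|-L/t^2$, and let $\EE_t$ denote expectation over the draw of $p_t$ alone. In the first two cases, $d_t$ lies between $S_t(p_t)$ and $\hat S_t(p_t)$, so $X_t\le0$. In the third case,
\[
|S_t(p_t)-d_t|\le\frac L{t^2}+\big|\EE_tS_t(p_t)-\EE_t\hat S_t(p_t)\big|\le\frac L{t^2}+\EE_t\big|S_t(p_t)-\hat S_t(p_t)\big| .
\]
Thus $\EE_tX_t\le0$ and $|X_t|\le2L$ in all cases. So $\sum_tX_t$ has non-positive mean, and by Azuma's inequality it is at most $O(L\sqrt{T\log(1/\delta)})$ with probability $1-\delta$. Clipping does not increase prediction errors, so Cauchy--Schwarz gives $\sum_t|S_t(p_t)-\hat S_t(p_t)|\le\sqrt{T(\est(T)+\varepsilon^2T)}$. This proves both bounds for $\sum_t|S_t(p_t)-d_t|=U_T+\sum_to_t$.

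Some supplier produces a positive amount at $p_t^*$. Above that price, its output grows at rate at least $1/\ell$. Hence $Y_t\le\ell o_t$, and the first inequality in~\eqref{eq:reduce} completes the proof.
\end{proof}

\section{Discussion and Future Work}

Our constants are far from optimized, and Theorem~\ref{thm:lower} should be read as a statement about growth rates. Theorem~\ref{thm:upper} relies on exact observations of total production and on myopic suppliers. It also uses the ordering of prices on a line, so networked markets with several prices will need other methods. We do not claim that the contextual bound is optimal for every class $\mathcal F$.

\section{Conclusion}

With fixed strongly convex costs and varying demand, the minimax regret of equilibrium pricing is $\Theta(\sqrt{\log T})$. The operator can lower the unmet demand to any order $\lambda$ between $1$ and $\sqrt{\log T}$, and the best possible cost and payment regret is then of order $(\log T)/\lambda$. Smooth costs, randomization, and i.i.d.\ demands do not improve these rates.

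\appendix

\section{Proofs of Lemmas~\ref{lem:pot}--\ref{lem:forced}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
The entropy $\sum_I|I|\log(1/|I|)$ of the current cells starts at $0$ and increases by $\eta_t$ in period $t$. After period $T$ there are $T$ cells, so the entropy is at most $\log T$. Concavity gives $H(z)\ge(2\log2)\min\{z,1-z\}$, and hence $\eta\ge\frac43\rho$.

Expanding the squares and using $h=sw$, we get
\[
D=2\sqrt s\,\Big[\sqrt{hw}-\sqrt{(h-g)(w-u)}-\sqrt{gu}\Big].
\]
The bracket is non-negative because $D\ge0$ and $s>0$. It equals the decrease in the sum of $\sqrt{\text{height}\cdot\text{width}}$ over the current cells. This sum starts at $\sqrt{S(1)}\le\sqrt L$, and $s\le L$. Therefore $\sum_tD_t\le2L$.

Finally, $e=(h-g)-s(w-u)=su-g$. If $X$ is the height of the narrower child, then $|e|=|X-s\rho|$ and $|\sqrt X-\sqrt{s\rho}|\le\sqrt D$. Thus $|e|\le D+2\sqrt{Ds\rho}\le D+D/\alpha+\alpha s\rho$.
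\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By the choice of $z$, we have $su=h(1-z)=\max\{h(1-z'),\kappa\}$. The equation $G(z')=d_t$ reads
\[
\big(S(b)-d_t\big)+\frac wMH(z')=h(1-z')(1+\beta z')\le2h(1-z').
\]
Both terms on the left are non-negative. The first gives $su\ge(S(b)-d_t)/2$. The second, together with $H(z')\ge(1-z')\log\frac1{1-z'}$, gives $1-z'\ge\exp(-2Ms)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forced}]
Let $r_t=\kappa-\kappa_{\rm left}-\kappa_{\rm right}$ be the decrease in total credit in period $t$. The total credit starts at zero and is never negative, so $\sum_tr_t\le0$.

The identity $2(\sqrt{su}-\sqrt g)^2-(su-2g)=(\sqrt{su}-2\sqrt g)^2$ shows that $(su-2g)_+\le2D$. Hence
\[
\kappa-\kappa_{\rm left}\ge\min\{\kappa,3g-su\}\ge\min\{\kappa,g\}-2D .
\]
Since $\kappa_{\rm right}=\min\{\kappa,g/2\}$, we have $r_t\ge-2D$ in every period.

In a forced period, $\kappa=su$. Using $(g-su)_+\le2\sqrt{gD}\le g/4+4D$, we obtain
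\[
r_t\ge\min\{su,g\}-g/2-2D=g/2-(g-su)_+-2D\ge g/4-6D .
\]
Summing over all periods gives $\sum_{t\text{ forced}}g_t\le24\sum_tD_t\le48L$. The unmet demand in period $t$ is at most $S(b)-S(p_t)=g_t$, which proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:hidden}}\label{app:hidden}

The cells created up to period $T$ form a finite binary tree, and ``cell'' now means any node of this tree. Write $s(I)$ for the slope of a cell $I$. We group cells of comparable slope and charge each hidden overshoot to a set of prices. We then bound how often one price can be charged within one group.

\paragraph{Step 1: Grouping the cells.} The cell $[0,1]$ is the \emph{root} of a group. Suppose a cell belongs to the group with root $R$. A child of this cell joins the same group if its slope lies in $(s(R)/2,\,2s(R))$, and otherwise becomes the root of a new group. We show that
\begin{equation}\label{eq:roots}
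\sum_{\text{roots }R}|R|\,s(R)\le18L .
\end{equation}
A cell of slope zero is never split. For a root $R$ with $s(R)>0$, consider the roots $R'$ whose parents belong to the group of $R$. They lie in $R$ and have disjoint interiors, so $\sum|R'|\le|R|$ and $\sum|R'|s(R')\le|R|s(R)$. For $x\ge0$ outside $(\frac12,2)$, we have $\sqrt x\le\frac{\sqrt2}3(1+x)$. Applying this to $x=s(R')/s(R)$ gives
\[
\sum_{R'}|R'|\sqrt{s(R')}\le\frac{2\sqrt2}{3}\,|R|\sqrt{s(R)} .
\]
Summing over generations of roots yields $\sum_R|R|\sqrt{s(R)}\le\sqrt L/(1-\frac{2\sqrt2}3)\le18\sqrt L$. Since $s(R)\le L$, this proves~\eqref{eq:roots}.

\paragraph{Step 2: Charging to prices.} For a hidden overshoot $t$, let $J_t=[p_t^*,p_t]\subset I_t$. Let $A_t$ be the set of $q\in[p_t^*+Y_t/4,\,p_t]$ that are not posted prices and that lie in no cell $I\subseteq J_t$ with $s(I)\ge s_t/4$.

The maximal cells of this last kind have disjoint interiors and total height at most $o_t$. Their total width is therefore at most $4o_t/s_t\le Y_t/4$. It follows that
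\begin{equation}\label{eq:A}
|A_t|\ge Y_t/2 .
\end{equation}

\paragraph{Step 3: Counting the charges.} The credits are designed to make the following claim true.

\begin{claim}
Fix a price $q$ and a group whose root has slope $\sigma$. Call $t$ a \emph{charging period} if it is a hidden overshoot, $I_t$ belongs to the group, and $q\in A_t$. The number of charging periods is at most $K''M\sigma$, where $K''$ is a universal constant.
\end{claim}

\begin{proof}
Assume that a charging period exists. Let $\tau$ be the first and $\tau'$ the last. Since $1/4<Ms_\tau<2M\sigma$, it suffices to prove a bound of $O(1+M\sigma)$, and we may assume $\tau'>\tau$. Put
\[
Y=Y_\tau,\qquad B=\sigma Y/32,\qquad \zeta=B\exp(-4M\sigma).
\]

The cells containing $q$ form a chain. Consider the part of this chain from the left child of $I_\tau$ down to $I_{\tau'}$. Each cell $[a,b]$ in this part belongs to the group, so its slope exceeds $\sigma/2>s_\tau/4$. Because $q\in A_\tau$, the cell is not contained in $J_\tau$. As $b\le p_\tau$, it must contain $[p_\tau^*,q]$, and so its width is at least $Y/4$. Writing $\gamma=S(b)-S(q)$, we conclude that each of these cells satisfies
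\begin{equation}\label{eq:chain}
h\ge\sigma Y/8=4B,\qquad 0\le\gamma\le o_\tau<2\sigma Y/192=B/3 .
\end{equation}

Assign to each such cell the value
\[
V=\min\{\kappa-3\gamma,\,B\}\in[-B,B].
\]
Let primes refer to the next cell in this part of the chain. By~\eqref{eq:chain}, the cap on its credit is $h'/2\ge2B$. There are two possibilities.
\begin{itemize}
\item If it is the right child, then $\gamma'=\gamma$ and $\kappa'\ge\min\{\kappa,2B\}$. Hence $V'\ge V$.
\item If it is the left child, then $\gamma'=\gamma-g$ and $\kappa'\ge\min\{\kappa+su-3g,\,2B\}$. Hence $V'\ge\min\{V+su,\,B\}$.
\end{itemize}
In particular, $V$ never decreases.

In a charging period $t>\tau$, we have $p_t^*<q<p_t$. Thus $q$ passes to the left child, and $d_t\le S(q)$. Lemma~\ref{lem:step}, together with~\eqref{eq:chain} and $s<2\sigma$, gives $su\ge\max\{\kappa,\gamma/2,\zeta\}$. Since $-3\gamma\le V\le\kappa$, it follows that
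\[
su\ge\max\{|V|/6,\ \zeta\}\ge(|V|+\zeta)/7 .
\]
We count the charging periods strictly between $\tau$ and $\tau'$ in three phases. Throughout, $|V|+\zeta\in[\zeta,2B]$, and $\log(2B/\zeta)=\log2+4M\sigma$.
\begin{itemize}
\item While $V<0$, each charging period either makes $V$ non-negative or multiplies $|V|+\zeta$ by at most $6/7$. There are $O(1+M\sigma)$ such periods.
\item While $0\le V<B$, each charging period either makes $V=B$ or multiplies $V+\zeta$ by at least $8/7$. There are $O(1+M\sigma)$ such periods.
\item Once $V=B$, we have $\kappa\ge B$, so each charging period has $u\ge B/(2\sigma)=Y/64$. The intervals $[p_t,b]$ cut off in these periods have disjoint interiors and lie in $J_\tau$. There are at most $64$ such periods.
\end{itemize}
Adding the periods $\tau$ and $\tau'$ proves the claim.
\end{proof}

If $I_t$ belongs to the group with root $R$, then $A_t\subseteq R$. Integrating the claim over $q\in R$ and using~\eqref{eq:A} and~\eqref{eq:roots}, we obtain
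\[
\sum_{t\text{ hidden}}Y_t\le2\sum_{t\text{ hidden}}|A_t|\le2K''M\sum_{\text{roots }R}|R|\,s(R)\le36K''LM .
\]
This proves Lemma~\ref{lem:hidden}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: A random supply curve.} Let $T\ge2$ and $N=\lceil\log_2(24T)\rceil+1\le12\log T$. Fix $\Delta\in(0,\frac14]$ and $\nu\in(0,1]$ such that
\begin{equation}\label{eq:var}
N\nu\Delta^2\le1/384 .
\end{equation}
A dyadic interval $Q\subseteq[0,1]$ has \emph{level} $k$ if $|Q|=2^{-k}$. Let $\psi_Q(p)$ be the distance from $p$ to $\mathbb R\setminus Q$. For the intervals of levels $0,\dots,N-1$, draw independent $\xi_Q\in\{-1,0,1\}$ with $\PP(\xi_Q=1)=\PP(\xi_Q=-1)=\nu/2$. Define
\[
F_0(p)=p,\qquad F_{k+1}=F_k+\Delta\sum_{Q\text{ active, of level }k}\xi_Q\psi_Q,\qquad S=F_N .
\]
Here $F_k$ is affine on each interval $Q$ of level $k$, and $Q$ is \emph{active} if the slope of $F_k$ on $Q$ lies in $[\frac34,\frac54]$.

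All slopes stay in $[\frac12,\frac32]$, and $S=F_k$ at the endpoints of level-$k$ intervals. In particular, $S(0)=0$ and $S(1)=1$. Extend $S$ with slope $1$ beyond $1$. Then $S$ is the supply curve of the cost $x\mapsto\int_0^xS^{-1}$, which is $\frac23$-strongly convex and $2$-smooth. The possible outcomes of $S$ form our finite family.

For non-dyadic $p$, the slopes $F_k'(p)$ form a martingale that starts at $1$ and whose increments have variance at most $\nu\Delta^2$. By Chebyshev's inequality and~\eqref{eq:var}, the inactive intervals of any one level have expected total length at most $16N\nu\Delta^2\le1/24$.

\paragraph{Step 2: Demand often falls in an unexplored interval.} Fix $t\le T$. Let $k=\lceil\log_2(24t)\rceil\le N-1$ and $w=2^{-k}$, so that $1/(48t)\le w\le1/(24t)$. Let $Q_t$ be the almost surely unique level-$k$ interval with $d_t\in S(Q_t)=F_k(Q_t)$. Let $E_t$ be the event that
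\begin{enumerate}
\item[(i)] $Q_t$ is active;
\item[(ii)] none of $p_1,\dots,p_{t-1}$ lies in the interior of $Q_t$; and
\item[(iii)] $d_t$ lies in the middle half of $S(Q_t)$.
\end{enumerate}
Given $S$ and the past, $d_t$ has density at most $2$. Since $S$ is $\frac32$-Lipschitz, $Q_t$ falls in a given collection of level-$k$ intervals with probability at most three times their total length. Hence (i) and (ii) each fail with probability at most $1/8$.

The images $S(Q)$ have length at most $1/16$, so those contained in $[\frac12,1]$ have total length at least $7/16$. Thus (iii) holds with probability at least $7/16$, and $\PP(E_t)\ge3/16$.

\paragraph{Step 3: The loss in one period.} Fix $Q$ of level $k$. Let $\mathcal G$ be generated by the policy's random seed, the demands $d_1,\dots,d_t$, and all $\xi_{Q'}$ with $Q'\not\subseteq Q$. Then $\mathcal G$ determines $F_k$, and it determines $S$ outside the interior of $Q$. It therefore determines the policy's prices through period $t$, up to and including the first one in that interior. Consequently $E_t\cap\{Q_t=Q\}\in\mathcal G$, and on this event $p_t$ is determined by $\mathcal G$. We work on this event.

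The variables $\xi_{Q'}$ with $Q'\subseteq Q$ are independent of $\mathcal G$ and have mean zero. Whether an interval is active depends only on coarser levels. Hence
\[
\EE[S(p)\mid\mathcal G,\xi_Q]=F_k(p)+\Delta\xi_Q\psi_Q(p)\qquad\text{for }p\in Q .
\]
Put $\bar p=F_k^{-1}(d_t)+\Delta w/16$. By (i) and (iii),
\[
\psi_Q(\bar p)\ge\frac{15w}{64},\qquad \frac{3\Delta w}{64}\le F_k(\bar p)-d_t\le\frac{5\Delta w}{64}.
\]
If $p_t\ge\bar p$, monotonicity of $S$ gives $\EE[o_t\mid\mathcal G]\ge\EE[S(\bar p)-d_t\mid\mathcal G]\ge3\Delta w/64$. If $p_t<\bar p$, then
\[
\EE[(d_t-S(p_t))_+\mid\mathcal G]\ge\frac\nu2\,\EE[d_t-S(\bar p)\mid\mathcal G,\ \xi_Q=-1]\ge\frac{5\nu\Delta w}{64}.
\]
In both cases, $o_t+\nu^{-1}(d_t-S(p_t))_+$ has conditional mean at least $3\Delta w/64$. Let $O_T=\sum_{t=1}^To_t$ and $\alpha_0=1/6000$. Summing over $Q$ and $t$ yields
\begin{equation}\label{eq:lb}
\EE O_T+\frac{\EE U_T}{\nu}\ge\sum_{t=1}^T\frac3{16}\cdot\frac{3\Delta}{64}\cdot\frac1{48t}\ge\alpha_0\Delta\log T ,
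\end{equation}
where the expectations include the draw of $S$.

\paragraph{Step 4: Choice of parameters.} Set
\[
\alpha_1=12\cdot384,\qquad \alpha_2=\frac{\alpha_0^2}{4\alpha_1},\qquad \Delta=\frac{\alpha_0}{2\alpha_1\lambda},\qquad \nu=\frac1{\alpha_1\Delta^2\log T}=\frac{\lambda^2}{\alpha_2\log T},
\]
and let $c=\alpha_2/6$. If $1\le\lambda\le c\sqrt{\log T}$, then $\lambda^2\le(\alpha_2/18)\log T$. Thus $\Delta\le1/4$, $\nu\le1$, and~\eqref{eq:var} holds. If $\EE U_T\le\lambda$ in every market of the family, then~\eqref{eq:lb} gives $\EE O_T\ge\alpha_2(\log T)/\lambda$ on average over the family. Fix a market in which this last inequality holds.

In this market, $1/3\le p_t^*\le1$, so~\eqref{eq:cost} gives $C_T\ge O_T/3-U_T$. The payment regret in period $t$ equals $p_t^*(S(p_t)-d_t)+S(p_t)(p_t-p_t^*)$. When $p_t<p_t^*$, we have $S(p_t)\le1$ and $p_t^*-p_t\le2(d_t-S(p_t))$. Hence $P_T\ge O_T/3-3U_T$. It follows that
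\[
\min\{\EE C_T,\EE P_T\}\ge\frac{\alpha_2\log T}{3\lambda}-3\lambda\ge\frac{\alpha_2\log T}{6\lambda}=\frac{c\log T}{\lambda},
\]
which proves the theorem. \qed

\end{document}
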